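# RANK-ONE FIELDS, CONVEX CONSTRAINTS AND PROJECTED DYNAMICAL SYSTEMS. ATTRACTORS OF LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected dynamical system defined by a compact convex set and by the completely continuous field $f(x)=x-\lambda\langle x,e\rangle e$, where $\|e\|=1$. Its equilibria always lie on a Lipschitz curve. For every $\lambda>2$ and $n\ge\lambda+1$ we construct a compact convex set in $R^n$ for which the global attractor has Hausdorff dimension $\lambda$, the largest possible value. Convex bodies with $C^{1,1}$ boundary come arbitrarily close to this value, while a $C^2$ boundary forces dimension at most one. In an infinite-dimensional Hilbert space the dimension can be infinite, if $\lambda\langle x,e\rangle$ is replaced by a bounded log-Lipschitz function of $\langle x,e\rangle$.

**AMS Subject Classification:** 47J20, 34A60, 37C45, 37L30.

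## 1. INTRODUCTION

A *variational inequality* describes the equilibria of a system subject to constraints. The associated *projected dynamical system* describes its motion out of equilibrium [7], [12].

Isac and Cojocaru [11] consider both aspects in a Hilbert space. Their basic existence theorems concern fields $f=I-T$, with $T$ completely continuous or a $k$-set contraction, and rest on the equation $x=P_D[T(x)]$. In the dynamical part they prove that each equilibrium of a pseudo-monotone mapping is a *monotone attractor*, and they point out that this notion differs from the classical notion of attractor.

One may try to improve these results by joining the two parts. The equation $x=P_D[T(x)]$ shows that the set of equilibria has dimension at most that of the range of $T$. Without constraints, a linear $T$ of rank $r$ also confines all bounded complete trajectories to a subspace of dimension $r$. Does the rank still control the global attractor when there are constraints?

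We will show that it does not, already for the gradient field
$$f_\lambda(x)=x-\lambda\langle x,e\rangle e,\qquad \|e\|=1,$$
which is monotone exactly when $\lambda\le1$. The results are the following.

**(I).** If $\lambda>2$ and $n\ge\lambda+1$, there is a compact convex set in $R^n$ on which the attractor of $f_\lambda$ has Hausdorff dimension $\lambda$ (Theorem 11). No compact convex set in $R^n$ gives more.

**(II).** For the same $\lambda$ and $n$, convex bodies with $C^{1,1}$ boundary give dimensions arbitrarily close to $\lambda$ (Theorem 9). For a convex body in $R^n$ with $C^2$ boundary, the dimension is at most $1$ for every $\lambda>1$ (Theorem 4).

**(III).** In an infinite-dimensional Hilbert space there are a compact convex set and a bounded, nonlinear, log-Lipschitz mapping $T$ with one-dimensional range for which the attractor has infinite Hausdorff dimension (Theorem 12).

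The number $\lambda$ is the Lyapunov dimension of the exponents $\lambda-1,-1,-1,\dots$. For smooth systems the Lyapunov dimension is the classical upper estimate [6], [16]. Finite-dimensionality results for obstacle problems and other nonsmooth equations are given in [13], [14].

Lower estimates usually come from unstable manifolds of equilibria [3], which in our situation have dimension at most one. The closest earlier work is that of Turaev and Zelik [15], who obtain invariant sets with dimension governed by the Lyapunov dimension by perturbing a homoclinic loop. This requires a non-gradient system. For a smooth gradient system with hyperbolic equilibria, the Hausdorff dimension of the attractor is the largest instability index; see [3] and [10, Section 6].

We borrow from [15] the idea of a long passage near a saddle. Here, however, the field is a fixed linear gradient, only the convex set is at our disposal, and the Lyapunov dimension is reached exactly, including its fractional part. We know of no earlier example of this kind.

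Section 3 contains the upper estimates and Sections 4–6 the construction. The last section is devoted to comments and open problems.

## 2. PRELIMINARIES

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space, $e\in H$ is a unit vector and $D\subset H$ is a non-empty compact convex set. We write $P_D$ for the projection onto $D$ and
$$N_D(x)=\{q\in H\mid\langle q,y-x\rangle\le0\text{ for all }y\in D\}$$
for the normal cone. A *convex body* is a compact convex subset of $R^n$ with non-empty interior.

The Hausdorff dimension is denoted by $\dim_H$. It does not increase under Lipschitz mappings, and the dimension of a countable union is the supremum of the dimensions. A space carrying a probability measure which gives mass $O(\delta^d)$ to all balls of radius $\delta$ has dimension at least $d$ [8].

We consider fields of the form
$$f(x)=x-g(\langle x,e\rangle)e,\tag{1}$$
where $g:R\to R$ is *log-Lipschitz*, that is, $|g(a+h)-g(a)|\le Ch\log(1/h)$ for $0<h\le1/3$. The problem $VI(f,D)$ asks for $x\in D$ with $-f(x)\in N_D(x)$. We denote its solution set by $\Sigma$.

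A *viable solution* of
$$x'\in-f(x)-N_D(x)\tag{2}$$
is a locally absolutely continuous curve in $D$ which satisfies (2) almost everywhere. Note that $f_\lambda=\nabla E$, where $E(x)=\frac12\|x\|^2-\frac\lambda2\langle x,e\rangle^2$.

**PROPOSITION 1.** *For a field of the form (1), each $x_0\in D$ is the initial point of a unique viable solution $\Phi_t(x_0)$, $t\ge0$, and $\Phi$ is a continuous semiflow. If $f=f_\lambda$, each $\Phi_t$ is Lipschitz and $\frac{d}{dt}E(x(t))=-\|x'(t)\|^2$ almost everywhere.*

*Proof.* For existence, uniqueness and Lipschitz dependence when $g$ is Lipschitz, see [4], [5]. Almost everywhere both $x'$ and $-x'$ are tangent to $D$, so $x'$ is orthogonal to $N_D(x)$. Hence $\|x'\|^2=-\langle f(x),x'\rangle$, which gives the energy identity and bounds the velocity.

For general $g$, approximate it uniformly by Lipschitz functions and pass to the limit, using Ascoli's theorem and the maximal monotonicity of $N_D$. Uniqueness and continuous dependence follow from the monotonicity of $N_D$ and Osgood's lemma. □

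**DEFINITION 1.** *The global attractor of (2) is $\mathcal A(f,D)=\bigcap_{t\ge0}\Phi_t(D)$.*

By compactness, $\mathcal A(f,D)$ is the set of all values of viable solutions defined on $]-\infty,0]$.

**PROPOSITION 2.** *For a field of the form (1), the set $\Sigma$ lies on a Lipschitz curve, and $x\mapsto\langle x,e\rangle$ is injective on $\Sigma$.*

*Proof.* Each $x\in\Sigma$ satisfies $x=P_D[g(\langle x,e\rangle)e]$, and the curve $a\mapsto P_D(ae)$ is Lipschitz. □

## 3. UPPER ESTIMATES FOR THE DIMENSION

In this section $H=R^n$ and $\lambda>1$. The first statement is the Lyapunov dimension estimate for our system. We claim no novelty for it, and use it only to certify that our examples are extremal. The entropy computation in its proof is adapted from Aishwarya and Li [1].

**PROPOSITION 3.** *For every compact convex set $D\subset R^n$ we have $\dim_H\mathcal A(f_\lambda,D)\le\lambda$.*

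*Proof.* Take $M$ points of the attractor with mutual distances at least $\delta$, where $\delta<1$, and put $t_*=\log(1/\delta)$. These points are the endpoints of viable solutions $x_i$ on $[0,t_*]$. The curves $u_i(t)=\exp(t)x_i(t)$ satisfy
$$\langle u_i'-u_j',u_i-u_j\rangle\le\lambda\langle u_i-u_j,e\rangle^2.$$
Let $G$ be the standard Gaussian density, and put
$$\rho(x)=\frac1M\sum_iG(x-u_i),\qquad\pi_i(x)=\frac{G(x-u_i)}{M\rho(x)},\qquad v=\sum_i\pi_iu_i'.$$
Then $\partial_t\rho=-\operatorname{div}(\rho v)$ and $\nabla\pi_i=\pi_i\sum_j\pi_j(u_i-u_j)$. Therefore
$$\operatorname{div}v=\frac12\sum_{i,j}\pi_i\pi_j\langle u_i'-u_j',u_i-u_j\rangle\le\lambda\sum_i\pi_i\langle u_i-x,e\rangle^2,$$
since a variance is at most the second moment about any point.

The entropy $S(t)=-\int\rho\log\rho$ thus satisfies $S'=\int\rho\operatorname{div}v\le\lambda$. We have $S(0)\le C$, because $D$ is bounded. The points $u_i(t_*)$ are $1$-separated, so $\rho\le C/M$ at time $t_*$, and $S(t_*)\ge\log(M/C)$. Hence $M=O(\delta^{-\lambda})$. □

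For smooth constraints, the rank does control the attractor.

**THEOREM 4.** *If $\lambda>1$ and $D\subset R^n$ is a convex body with $C^2$ boundary, then $\dim_H\mathcal A(f_\lambda,D)\le1$.*

*Proof.* Let $x(t)$, $t\le0$, be a viable solution with $x(0)\notin\Sigma$. By Proposition 1, $E(x(t))$ is strictly decreasing and the $\alpha$-limit set is a connected subset of $\Sigma$. Each point $p$ of this set satisfies $E(p)>E(x(t))$ for all $t$.

If $y\in D$ and $\langle y,e\rangle=\langle p,e\rangle$, then
$$E(y)-E(p)=\langle f_\lambda(p),y-p\rangle+\tfrac12\|y-p\|^2\ge0.$$
So $\langle x(t),e\rangle$ never equals $\langle p,e\rangle$. If the $\alpha$-limit set had two points, its image under $\langle\cdot,e\rangle$ would be a non-degenerate interval, by Proposition 2, and $\langle x(t),e\rangle$ would cross the midpoint of this interval. Therefore $x(t)$ converges to some $p\in\Sigma$ as $t\to-\infty$. We distinguish two cases.

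**(i). $p\ne0$.** Then $p\in\partial D$, and $-f_\lambda(p)$ is an outer normal of length $m>0$. In a small neighborhood $U$ of $p$, an interior trajectory followed backward moves away from $\partial D$ with speed at least $m/2$. Hence a solution which stays in $U$ for all $t\le0$ lies on $\partial D$, and its velocity is the tangential part of $-f_\lambda$.

Write $\partial D$ as a graph over its tangent space at $p$. The equation becomes $v'=Bv+h(v)$, with $h$ of class $C^1$, $Dh(0)=0$ and
$$B=-I+\lambda\,\bar e\otimes\bar e-m\mathcal S.$$
Here $\bar e$ is the tangential part of $e$, and $\mathcal S\ge0$ is the shape operator. The symmetric operator $B$ has at most one non-negative eigenvalue. Let $v=v_++v_-$ be the splitting into the non-negative and negative spectral parts, with $B\le-c<0$ on the second. Shrink $U$ so that $h$ is $c/4$-Lipschitz.

Let $\Delta$ be the difference of two solutions staying in $U$ for $t\le0$, and put $Q=\|\Delta_-\|^2-\|\Delta_+\|^2$. Wherever $Q\ge0$,
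$$Q'\le-2c\|\Delta_-\|^2+\tfrac c2\|\Delta\|^2\le-cQ.$$
As $Q$ is bounded for $t\le0$, it follows that $Q(0)\le0$. So the endpoints of these solutions form a Lipschitz graph $Y_U$ over a subset of a line.

Countably many such neighborhoods cover $\Sigma\setminus\{0\}$. All points $x(0)$ belonging to case (i) lie in the corresponding sets $\Phi_k(Y_U)$, $k=0,1,\dots$, and each of these has dimension at most $1$.

**(ii). $p=0$.** Extend the solution to all real $t$. It lies in one of the two convex cones $\{E<0,\ \pm\langle x,e\rangle>0\}$. On each cone the function $\widetilde E=-\sqrt{-2E}$ is convex, by the reverse triangle inequality for Lorentzian forms. (In particular, $f_\lambda$ is pseudo-monotone there.)

In the new time $d\tau=\sqrt{-2E}\,dt$, which tends to $+\infty$ with $t$, the inclusion becomes $dx/d\tau\in-\nabla\widetilde E(x)-N_D(x)$. The distance between two solutions of this inclusion does not increase. Two trajectories issuing from $0$ into the same cone contain points arbitrarily close to $0$, and so each lies in the closure of the other. This closure adds only points of $\Sigma$. Hence case (ii) contributes at most two trajectories.

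Since $\dim_H\Sigma\le1$, the theorem follows. □

## 4. A SELF-SIMILAR TRAJECTORY IN THE PLANE

We begin the construction with a convex function in place of a convex set.

**DEFINITION 2.** *A function $\varphi$ is self-similar if $\varphi(2x)=4\varphi(x)$ for all $x$.*

The next trajectory takes a long time $P$ to double its size. During this time the convex term contracts areas only by a bounded factor.

**PROPOSITION 5.** *Let $\mu>\nu\ge1$ and $L=\operatorname{diag}(\mu,-\nu)$. For every $P\ge5$ there are a self-similar convex function $\varphi_0:R^2\to R$ and a smooth curve $\gamma=(y,s):R\to R^2$ such that:*

1. *$\gamma(t+P)=2\gamma(t)$, $y>0$ and $y'>0$,*
2. *$\varphi_0$ is $C^\infty$ near $\gamma(R)$, and $\gamma'=L\gamma-\nabla\varphi_0(\gamma)$,*
3. *$0\le\int_0^P\Delta\varphi_0(\gamma(t))\,dt\le C$, where $C$ depends only on $\mu$ and $\nu$.*

*Proof.* Fix a smooth function $b\ge0$, with support in $]0,1[$ and integral $1$. Put
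$$a=\tfrac13\exp(-2\mu),\qquad B(t)=\sum_{k\in\mathbb Z}2^kb(t-kP),\qquad\sigma(t)=\int_{-\infty}^t\exp(\nu(\tau-t))B(\tau)\,d\tau.$$
Define $\gamma$ by $\gamma(-\infty)=0$ and
$$y'(t)=\int_t^\infty\exp(\mu(t-\tau))\,[B(\tau)+B(\tau-2)]\,d\tau,\qquad s'(t)=a\sigma(t)-a^2\sigma(t-2).$$
The integrals converge because $\exp(\mu P)>2$, and property 1 holds. With $v_1=(1,-a)$ and $v_2=(1,a^2)$, differentiation gives
$$\gamma''=L\gamma'-B(t)v_1-B(t-2)v_2.\tag{3}$$

We will express the last two terms through the functions $u_i(t)=\langle v_i,\gamma(t)\rangle$. Since $\sigma(t)\ge\exp(-2\nu)\sigma(t-2)$, we have $a\sigma/2\le s'\le a\sigma$. Hence $u_2>0$ and $u_2'>0$ everywhere, and
$$u_2'\ge\tfrac12a^3\exp(-3\nu)\quad\text{on }[2,3].\tag{4}$$

For $t\le P$ we have $\sigma\le2$ and $0\le s\le2a$, so $y-2a^2\le u_1\le y$. On $[-1,2]$ we have $y'\ge\exp(-4\mu)=9a^2$. Consequently,
$$u_1'\ge7a^2\quad\text{on }[-1,2],\tag{5}$$
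$$u_1\le u_1(0)-7a^2\quad\text{on }]-\infty,-1],\qquad u_1\ge u_1(1)+7a^2\quad\text{on }[2,P].$$
Letting $t\to-\infty$ shows that $u_1(0)>0$. By doubling, $u_1>0$ everywhere, and $u_1(t)\ge2u_1(0)=u_1(P)>u_1(1)$ for $t\ge P$. Thus $u_1$ crosses the interval $[u_1(0),u_1(1)]$ only once.

It follows that there are smooth convex functions $h_1,h_2$ on $R$, vanishing on a neighborhood of $]-\infty,0]$, such that
$$h_1'(u_1(t))=\int_{-\infty}^tb,\qquad h_2'(u_2(t))=\int_{-\infty}^{t-2}b\qquad\text{for all }t\in R.$$
They satisfy $0\le h_i'\le1$, and $h_i''$ has compact support in $]0,\infty[$. Put
$$\varphi_0(x)=\sum_{i=1}^2\sum_{k\in\mathbb Z}4^kh_i(2^{-k}\langle v_i,x\rangle).$$
The series and its gradient converge locally uniformly, and $\varphi_0$ is convex and self-similar. Where both $\langle v_i,x\rangle$ are positive, the series of second derivatives is locally finite, so $\varphi_0$ is smooth there.

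By construction, $\frac d{dt}\nabla\varphi_0(\gamma(t))=B(t)v_1+B(t-2)v_2$. Integrating (3) from $-\infty$ gives property 2. Finally,
$$\int_0^P\Delta\varphi_0(\gamma)\,dt=\|v_1\|^2\int_0^1\frac{b(t)}{u_1'(t)}\,dt+\|v_2\|^2\int_2^3\frac{b(t-2)}{u_2'(t)}\,dt,$$
and property 3 follows from (4) and (5). □

## 5. A BAKER'S TRANSFORMATION GENERATED BY A CONVEX FUNCTION

A small segment transversal to $\gamma$ is strongly stretched during one period. We will cut it into $N$ pieces and stack them in new directions, as in the baker's transformations of [9].

The next result shows that a maximum of affine functions can do the stacking. The gaps required between the pieces are only of order $\log N$.

**PROPOSITION 6.** *Let $z_1,\dots,z_N\in\mathbb Z^l$ be distinct points with $\|z_{j+1}-z_j\|=1$, and let $K=40+4\log N$. For every $\theta_0>0$ there are smooth paths $p_j:[0,\theta_0]\to R\times R^l$, constant near both ends and bounded independently of $\theta_0$, such that:*

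1. *$p_j(0)=(Kj,0)$ and $p_j(\theta_0)\in[0,\frac12]\times\{8z_j\}$,*
2. *the functions $\ell_j(\theta,\xi)=\langle p_j'(\theta),\frac12p_j(\theta)-\xi\rangle$ satisfy $\ell_j(\theta,\xi)\ge\ell_i(\theta,\xi)$ for all $i$, whenever $\|\xi-p_j(\theta)\|\le2$.*

*Proof.* We take $p_j=(\alpha j,\beta z_j)$ with scalar functions $\alpha,\beta$. Then $\langle p_i',p_j\rangle=\langle p_j',p_i\rangle$. For $i\ne j$ put $m=|i-j|$ and $h=\|z_i-z_j\|$, so that $1\le h\le m$. At $\xi=p_j+v$, with $\|v\|\le2$, we obtain
$$\begin{aligned}\ell_j-\ell_i&=-\tfrac12\langle p_j'-p_i',p_j-p_i\rangle-\langle p_j'-p_i',v\rangle\\&\ge-\tfrac12\alpha\alpha'm^2-\tfrac12\beta\beta'h^2-2|\alpha'|m-2|\beta'|h.\end{aligned}\tag{6}$$

First move $(\alpha,\beta)$ from $(K,0)$ to $(\frac K2+4,\frac K2-4)$ with velocity $(-1,1)$. The right-hand side of (6) is at least $m^2[\frac12(\alpha-\beta)-4]\ge0$.

Next let $\alpha'=-\alpha$ and $\beta'=-1$ until $\beta=8$. The right-hand side of (6) is now
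$$(\tfrac12\alpha^2m^2-2\alpha m)+(\tfrac12\beta h^2-2h)\ge-2+2=0.$$
The final value of $\alpha$ is $(24+2\log N)\exp(-8)N^{-2}\le1/(2N)$.

These inequalities are preserved by non-decreasing changes of time. We run each stage on one half of $[0,\theta_0]$, using a smooth change of time which is constant near the ends of that half. □

For a set $Z$ we write $Z_\rho=\{x\in Z\mid\|x\|\le\rho\}$. The matrix $J$ in the next theorem will allow us to pass from convex functions to convex sets.

**THEOREM 7.** *Let $\lambda>2$ and $d<\lambda$, and let $X$ be a Euclidean space containing $e$, with $\dim X\ge\lambda$. There are a strongly convex self-similar function $\varphi:X\to R$, a relatively closed set $Z=2Z\subset X\setminus\{0\}$ near which $\varphi$ is $C^\infty$, and a number $\eta>0$ with the following property.*

*Let $\rho>0$, and let $J$ be a matrix function, of class $C^1$ near $Z_\rho$, with $\|J(x)-I\|+\|x\|\,\|DJ(x)\|\le\eta$ on $Z_\rho$. Then the solutions $x:\,]-\infty,0]\to Z_\rho$ of*
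$$x'=J(x)V(x),\qquad V=-f_\lambda-\nabla\varphi,\tag{7}$$
*cover a set of Hausdorff dimension at least $d$.*

*Proof.* **Step 1. The constants.** Write $X=R^2\times R^l$, with $e$ the first basis vector, so that $l\ge\lambda-2$. Choose $\varepsilon>0$ such that $\mu=\lambda-1-\varepsilon$ and $\nu=1+\varepsilon$ satisfy $\mu>\nu$ and $\lambda/\nu>d$.

For large $P$, take $\varphi_0$ and $\gamma$ from Proposition 5 and put
$$\Lambda=\tfrac14\exp\Big((\mu-\nu)P-\int_0^P\Delta\varphi_0(\gamma)\,dt\Big),\qquad\kappa=\tfrac12\exp(-\nu P),\qquad N=\lfloor\Lambda/P^2\rfloor.$$
Then $\log\Lambda=(\mu-\nu)P+O(1)$, and the number $K$ of Proposition 6 is $O(P)$. Running back and forth through the rows of a lattice cube, we find points $z_j$ as in Proposition 6 with $\|z_j\|\le\sqrt l\,N^{1/l}$.

Since $\mu-\nu<l\nu$ and $2+(\mu-\nu)/\nu=\lambda/\nu$, we can fix $P$ so large that
$$\frac\Lambda2\ge KN+2,\qquad\kappa\big(1+8\max_j\|z_j\|\big)\le\frac12,\qquad d_*:=2+\frac{\log N}{\log(2/\kappa)}>d.\tag{8}$$

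**Step 2. Coordinates.** Regard $\varphi_0$ as a function on $X$. The field $V_0(x)=-f_\lambda(x)-\varepsilon x-\nabla\varphi_0(x)$ is the product of the planar field of Proposition 5 and the field $-\nu z$ on $R^l$. Let $\gamma^\perp(\theta)$ be a continuous unit normal to $\gamma$. For $u=(u_0,z)\in R\times R^l$ put
$$\Psi(\theta,u)=\big(\gamma(\theta)+2^{\theta/P}u_0\gamma^\perp(\theta),\ 2^{\theta/P}z\big).$$
Then $\Psi(\theta+P,u)=2\Psi(\theta,u)$.

Because $y'>0$, the curve $(\gamma,0)$ projects to an embedded circle in the quotient of $X\setminus\{0\}$ by $x\sim2x$. Hence $\Psi$ is a diffeomorphism of some tube $R\times\{\|u\|<\delta_0\}$ onto an open set where $V_0$ is smooth. In these coordinates the equation $x'=V_0(x)$ is $P$-periodic in $\theta$ and has the form
$$\theta'=1+O(\|u\|),\qquad u'=M(\theta)u+O(\|u\|^2).$$

The monodromy matrix of $M$ is $A=\operatorname{diag}(\Lambda,\kappa I)$. Indeed, the planar time-$P$ map divided by $2$ fixes $\gamma(0)$. Its derivative fixes $\gamma'(0)$ and has determinant $\Lambda$, by Liouville's formula. The multiplier on $R^l$ is $\kappa$.

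**Step 3. The model.** For $j=0,\dots,N$ put
$$Q_j=\{(\xi_0,\zeta)\in R\times R^l\mid|\xi_0-Kj|\le1,\ \|\zeta\|\le1\}.$$
Take the paths of Proposition 6 with $\theta_0<1$. Extend $p_j'$ and $\ell_j$ by zero to $[0,P]$, and then periodically. For $j\ge1$ consider
$$\frac{d\xi}{d\theta}=M(\theta)\xi+p_j'(\theta),\qquad\xi(0)\in Q_j.\tag{9}$$
On $[0,\theta_0]$ the difference $v=\xi-p_j$ solves $v'=M(v+p_j)$, with $\|v(0)\|\le\sqrt2$. The right-hand side is bounded independently of $\theta_0$ for bounded $v$. So we can fix $\theta_0$ such that $\|v\|<3/2$ on $[0,\theta_0]$, and such that the period map of (9) is within $\kappa/4$, in $C^1(Q_j)$, of
$$F_j(\xi)=A\big(\xi-p_j(0)+p_j(\theta_0)\big).$$

Let $C_0$ be strictly larger than the maximum of $\|\xi\|$ over all these solutions on $[0,P]$. Define the compact set
$$\widehat Z=\bigcup_{j=1}^N\{0\le\theta\le\theta_0,\ \|\xi-p_j(\theta)\|\le\tfrac32\}\ \cup\ \{\theta_0\le\theta\le P,\ \|\xi\|\le C_0\}.$$

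**Step 4. The function $\varphi$.** Let $\chi\ge0$ be smooth, with compact support in $\{\|u\|<\delta_0\}$ and equal to $1$ near $0$. For small $r>0$ put
$$G_j(\Psi(\theta,u))=4^{\theta/P}\chi(u)\,r^2\ell_j(\theta,u/r),$$
and $G_j=0$ elsewhere.

Since $\ell_j$ is affine in $\xi$, we have $G_j=rG_j^{(1)}+r^2G_j^{(2)}$, where $G_j^{(1)},G_j^{(2)}$ are fixed self-similar functions, smooth outside the origin. Thus $\nabla G_j$ is Lipschitz on $X$ with constant $O(r)$. For small $r$, the function
$$\varphi=\varphi_0+\tfrac\varepsilon2\|\cdot\|^2+\max_jG_j$$
is therefore strongly convex and self-similar. Put
$$Z=\{2^k\Psi(\theta,r\xi)\mid(\theta,\xi)\in\widehat Z,\ k\in\mathbb Z\}.$$
By Proposition 6, the maximum equals $G_j$ near the $j$-th tube of $\widehat Z$. Near the remaining part of $\widehat Z$, all the $G_i$ vanish. So $\varphi$ is smooth near $Z$.

At $u=0$ the coordinate directions are orthogonal, and the $u$-directions have length $2^{\theta/P}$. Hence $-\nabla G_j^{(1)}$ has coordinates $(0,p_j'(\theta))$ there. Substituting $u=r\xi$ and using Taylor's formula, the equation $x'=V_0-\nabla G_j$ becomes
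$$\theta'=1+O(r),\qquad\xi'=M(\theta)\xi+p_j'(\theta)+O(r).$$
The errors are $O(r)$ in $C^1$ on $\widehat Z$.

Now fix $r$ small. The hypothesis on $J$ is invariant under dilations, and $V(2x)=2V(x)$. So the factor $J$ adds an error which is $O(\eta)$ in $C^1$, uniformly over all periods contained in $Z_\rho$. After a dilation by a power of $2$, we may suppose that $Z_\rho$ contains the part $\theta\le0$ of $Z$.

If $r$, and then $\eta$, are small enough, Gronwall's inequality gives the following for all $k\ge1$ and $1\le j\le N$. A solution of (7) starting from $\theta=-kP$, $\xi\in Q_j$, remains in $Z$ until $\theta=-(k-1)P$, with $\frac12\le\theta'\le2$. The resulting map $F_{j,k}$ satisfies
$$\|F_{j,k}-F_j\|\le\kappa/2,\qquad\|DF_{j,k}-A\|\le\kappa/2\qquad\text{on }Q_j.\tag{10}$$

**Step 5. The dimension.** Say that a path *crosses* $Q_j$ if it lies in $Q_j$ and joins the faces $\xi_0=Kj\pm1$. By (8) and (10), the image of such a path under $F_{j,k}$ lies in $\{\|\zeta\|<1\}$ and runs from $\xi_0<-1$ to $\xi_0>KN+1$. It therefore contains a crossing of every $Q_i$.

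Let $\Omega=\{1,\dots,N\}^{\mathbb N}$. By iteration and compactness, for every $\omega=(j_1,j_2,\dots)\in\Omega$ and every $a\in[-1,1]$ there are points
$$\xi^k\in Q_{j_k},\qquad F_{j_k,k}(\xi^k)=\xi^{k-1}\qquad(k\ge1),$$
such that $\xi^0\in Q_0$ has first coordinate $a$. Each such sequence determines a solution of (7) in $Z_\rho$, defined for all $t\le0$.

Suppose that the itineraries of two sequences first differ at the index $k$. The points $8z_j$ are $8$-separated, so (10) gives $\|\xi^{k-1}-\tilde\xi^{k-1}\|\ge5\kappa$. Each of the following $k-1$ maps is common to both sequences. By (10) and the convexity of $Q_j$, it multiplies distances by at least $\kappa/2$. Hence
$$\|\xi^0-\tilde\xi^0\|\ge(\kappa/2)^k.$$
Give $\Omega$ the metric $(\kappa/2)^k$, where $k$ is the first index of disagreement. Then $\xi^0\mapsto(a,\omega)$ is well defined and Lipschitz.

On the arcs $-1\le\theta\le0$ of our solutions, $\xi^0$ is a Lipschitz function of the point, again by Gronwall's inequality. So the union of these arcs admits a Lipschitz mapping onto $[-1,0]\times[-1,1]\times\Omega$. The product of the uniform measures gives mass $O(\delta^{d_*})$ to balls of radius $\delta$ in this space. The union therefore has dimension at least $d_*>d$. □

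## 6. CONVEX SETS WITH ATTRACTORS OF LARGE DIMENSION

We now turn $\nabla\varphi$ into the reaction of a convex constraint. Take $\lambda,d,X,\varphi,Z$ as in Theorem 7, and suppose that $H$ contains the orthogonal sum $X\times R$. Fix $c>0$. For small $\tau\ge0$ and small $x\in X$ put
$$W(x)=\big(1+c\tau^2+2c\tau\langle x,e\rangle+2\varphi(x)\big)^{1/2}.$$
For $x\in Z_\rho\cup\{0\}$ define
$$p(x)=(\tau e+x,\,W(x)),\qquad q(x)=(\nabla W(x),\,-1).$$

**PROPOSITION 8.** *There is $\tau_*>0$ such that the following statements hold whenever $0\le\tau\le\tau_*$ and $0<\rho\le\tau_*$.*

1. *The mappings $p$ and $q$ are Lipschitz on $Z_\rho\cup\{0\}$, and on this set $\langle q(x),p(\tilde x)-p(x)\rangle\le-c_0\|\tilde x-x\|^2$ for some $c_0>0$.*
2. *Let $f$ have the form (1), with $g(\tau+a)=(1+c)\tau+\lambda a$ for $|a|\le\rho$. If $D$ is compact and convex, with $p(x)\in D$ and $q(x)\in N_D(p(x))$ for all $x\in Z_\rho$, then $\dim_H\mathcal A(f,D)\ge d$.*

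*Proof.* Self-similarity gives $\varphi(x)=O(\|x\|^2)$. So $\nabla\varphi(0)=0$ and, by convexity, $\varphi$ is $O(\rho)$-Lipschitz on the ball of radius $\rho$. Thus $W$ is $O(\tau+\rho)$-Lipschitz there.

Self-similarity also shows that $D^2\varphi$ is bounded on $Z$ and that $\nabla\varphi$ is Lipschitz on $Z\cup\{0\}$. For the latter, scale a pair of points so that the larger norm lies in $[1,2]$. Then either both points lie in a fixed compact subset of $Z$, or they are at least $1/2$ apart. The first assertion of statement 1 follows.

Expanding $W(\tilde x)^2-W(x)^2$, we find
$$-W(x)\langle q(x),p(\tilde x)-p(x)\rangle=\varphi(\tilde x)-\varphi(x)-\langle\nabla\varphi(x),\tilde x-x\rangle-\tfrac12\big(W(\tilde x)-W(x)\big)^2.$$
Strong convexity now gives the inequality in statement 1, if $\tau_*$ is small.

For statement 2, take $J=(I+\nabla W\otimes\nabla W)^{-1}$. This matrix satisfies the hypothesis of Theorem 7 when $\tau_*$ is small. Let $x(t)$ solve (7) in $Z_\rho$, and put $w(t)=W(x(t))$. Then $V(x)=x'+w'\nabla W(x)$. Since $W\nabla W=c\tau e+\nabla\varphi$, we have
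$$-f(p(x))=(-f_\lambda(x)+c\tau e,\,-w)=(V(x),0)+w\,q(x).$$
Therefore
$$-f(p(x))-\frac d{dt}p(x)=(w+w')\,q(x).$$
For small $\tau_*$ we have $w+w'>0$, so $p(x(t))$ is a viable solution of (2). As $p$ does not decrease distances, Theorem 7 completes the proof. □

Our first consequence shows that $C^2$ cannot be replaced by $C^{1,1}$ in Theorem 4.

**THEOREM 9.** *Let $\lambda>2$, $n\ge\lambda+1$ and $d<\lambda$. There is a convex body $D\subset R^n$ with $C^{1,1}$ boundary such that $\dim_H\mathcal A(f_\lambda,D)\ge d$.*

*Proof.* Apply Proposition 8 with $\dim X=n-1$, $c=\lambda-1$ and $\tau=0$. The unit vector $\hat q=q/\|q\|$ is Lipschitz. So for some $\delta>0$ and all $x,\tilde x\in Z_\rho\cup\{0\}$,
$$\langle\hat q(x),p(\tilde x)-p(x)\rangle\le-\tfrac\delta2\|\hat q(x)-\hat q(\tilde x)\|^2=\delta\langle\hat q(x),\hat q(\tilde x)\rangle-\delta.$$
Following a device of [2], let $D$ be the convex hull of the closed balls of radius $\delta$ with centers $p(\tilde x)-\delta\hat q(\tilde x)$. It contains each $p(x)$, and the last inequality says that $\hat q(x)\in N_D(p(x))$. It is the sum of a compact convex set and a ball, so its boundary is $C^{1,1}$. Proposition 8 gives the dimension. □

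To reach the value $\lambda$, we put countably many such pieces on the boundary of one convex set.

**PROPOSITION 10.** *Let $c>0$, $\lambda_m>2$ and $d_m<\lambda_m$ for $m\ge1$. Let $X_m\subset H$ be finite-dimensional subspaces containing $e$, with $\dim X_m\ge\lambda_m$, all orthogonal to one unit vector $e'$. There are a compact convex set $D\subset H$ and positive numbers $\tau_m,\rho_m$, with*
$$\tau_1\le1,\qquad\tau_{m+1}\le\tau_m/2,\qquad\rho_m\le\min\{\tau_m/8,\ \tfrac12\exp(-m)\},$$
*such that $\dim_H\mathcal A(f,D)\ge\sup_md_m$ for every field (1) satisfying*
$$g(\tau_m+a)=(1+c)\tau_m+\lambda_ma\qquad(|a|\le\rho_m,\ m\ge1).\tag{11}$$

*Proof.* Choose $\tau_m$ successively, subject to the stated inequalities and small enough for Proposition 8 with the data $\lambda_m,d_m,X_m$. Let $p_m,q_m$ be the corresponding mappings, with $e'$ as the last direction.

Put $w(\tau)=\sqrt{1+c\tau^2}$. Then $p_m(0)=\tau_me+w(\tau_m)e'$ and $q_m(0)=w'(\tau_m)e-e'$. The function $w$ is strongly convex on $[0,1]$, and $|\tau_k-\tau_m|\ge\frac12\max\{\tau_k,\tau_m\}$ for $k\ne m$. So there is $c_1>0$, depending only on $c$, such that
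$$\langle q_m(0),p_k(0)-p_m(0)\rangle\le-c_1(\tau_k^2+\tau_m^2)\qquad(k\ne m).$$

Choose $\rho_m$ subject to the stated bound and to Proposition 8, and so small that $p_m$ and $q_m$ differ from their values at $0$ by at most $c_2\tau_m^2$. If $c_2$ is small enough in terms of $c$, then
$$\langle q_m(x),p_k(\tilde x)-p_m(x)\rangle\le0$$
for $k\ne m$ and all $x,\tilde x$ in the respective domains. For $k=m$ the same inequality holds by Proposition 8.

Let $D$ be the closed convex hull of the ranges of all the $p_m$. These ranges are compact and shrink to the point $e'$, so $D$ is compact. We have shown that $q_m(x)\in N_D(p_m(x))$. Hence Proposition 8 applies for every $m$. □

We can now prove the main result.

**THEOREM 11.** *Let $\lambda>2$, and let $H$ be a Hilbert space with $\lambda+1\le\dim H\le\infty$. There is a finite-dimensional compact convex set $D\subset H$ such that*
$$\dim_H\mathcal A(f_\lambda,D)=\lambda,$$
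*although the solutions of $VI(f_\lambda,D)$ lie on a Lipschitz curve. In particular, for $n\ge\lambda+1$, the maximum of $\dim_H\mathcal A(f_\lambda,D)$ over all compact convex sets $D\subset R^n$ equals $\lambda$.*

*Proof.* In Proposition 10 take $c=\lambda-1$, $\lambda_m=\lambda$, $d_m=\lambda-1/m$, and all $X_m$ equal to one space $X$ of dimension $\lceil\lambda\rceil$. The function $g(a)=\lambda a$ satisfies (11), so the attractor has dimension at least $\lambda$.

The set $D$ lies in the finite-dimensional space $X\oplus Re'$, which is invariant under $f_\lambda$. Proposition 3, applied in this space, gives equality. The remaining assertions follow from Propositions 2 and 3. □

**THEOREM 12.** *Let $H$ be an infinite-dimensional Hilbert space. There are a bounded log-Lipschitz function $g$ and a compact convex set $D\subset H$ such that the completely continuous field $f(x)=x-g(\langle x,e\rangle)e$ satisfies $\dim_H\mathcal A(f,D)=\infty$. The viable solutions of (2) are unique forward in time, and the solutions of $VI(f,D)$ lie on a Lipschitz curve.*

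*Proof.* In Proposition 10 take $c=1$, $\lambda_m=m+2$ and $d_m=m$. Let $\psi_m$ be the odd function equal to $\max\{0,\min\{a,2\rho_m-a\}\}$ for $a\ge0$. Put
$$g(a)=2a+\sum_mm\,\psi_m(a-\tau_m)\qquad(|a|\le2),$$
and extend $g$ continuously by constants. The terms of the sum have disjoint supports, so $g$ is bounded and satisfies (11).

Let $0<h\le1/3$ and $h_m=\min\{h,2\rho_m\}$. Over an interval of length $h$, the $m$-th term changes by at most
$$mh_m\le h_m\log(1/h_m)\le h\log(1/h).$$
At most two terms are non-zero at the endpoints of the interval. Hence $g$ is log-Lipschitz, and Propositions 10, 1 and 2 give the assertions. □

## 7. COMMENTS AND OPEN PROBLEMS

Theorem 6 of [11] is stated for unbounded convex sets. We may add the half-line $R_+e'$ to the sets of Theorems 11 and 12. The vectors $q_m(x)$ remain normal, so all the trajectories we constructed persist. The mapping $T=I-f$ is completely continuous and bounded on the enlarged set. Thus the hypotheses of that theorem give no bound on the dimension of the set of bounded complete trajectories, even when $T$ has one-dimensional range.

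Theorem 11 extends to higher rank by taking products. Let $H$ be infinite-dimensional, and let $T$ be symmetric and of finite rank, with all non-zero eigenvalues greater than $2$. Use one set for each eigenvector, in mutually orthogonal invariant subspaces. The attractor of $I-T$ on the product is the product of the attractors, so its dimension is at least the trace of $T$ [8].

Two questions are left open. What is the largest Hausdorff dimension of $\mathcal A(f_\lambda,D)$ when $1<\lambda\le2$? Our construction needs areas to expand in a plane, and so does not apply in this range. For $\lambda>2$, is the value $\lambda$ itself attained by a convex body with $C^{1,1}$ boundary?

## REFERENCES

[1] AISHWARYA, G. and LI, D., *The Kneser–Poulsen phenomena for entropy*, arXiv:2409.03664.

[2] AZAGRA, D. and MUDARRA, C., *Prescribing tangent hyperplanes to $C^{1,1}$ and $C^{1,\omega}$ convex hypersurfaces in Hilbert and superreflexive Banach spaces*, J. Convex Anal. 27 (2020).

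[3] BABIN, A. V. and VISHIK, M. I., *Attractors of Evolution Equations*, North-Holland, Amsterdam (1992).

[4] BREZIS, H., *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam (1973).

[5] COJOCARU, M. G. and JONKER, L. B., *Existence of solutions to projected differential equations in Hilbert spaces*, Proc. Amer. Math. Soc. 132 (2004), 183–193.

[6] DOUADY, A. and OESTERLÉ, J., *Dimension de Hausdorff des attracteurs*, C. R. Acad. Sci. Paris 290 (1980), 1135–1138.

[7] DUPUIS, P. and NAGURNEY, A., *Dynamical systems and variational inequalities*, Ann. Oper. Res. 44 (1993), 9–42.

[8] FALCONER, K., *Fractal Geometry. Mathematical Foundations and Applications*, Wiley, Chichester (1990).

[9] FARMER, J. D., OTT, E. and YORKE, J. A., *The dimension of chaotic attractors*, Physica D 7 (1983), 153–180.

[10] ILYIN, A. A., KOSTIANKO, A. G. and ZELIK, S. V., *Sharp bounds on the attractor dimensions for damped wave equations*, arXiv:2409.18801.

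[11] ISAC, G. and COJOCARU, M. G., *Variational inequalities, complementarity problems and pseudo-monotonicity. Dynamical aspects*, Seminar on Fixed Point Theory Cluj-Napoca 3 (2002), 41–62.

[12] NAGURNEY, A. and ZHANG, D., *Projected Dynamical Systems and Variational Inequalities with Applications*, Kluwer, Boston (1996).

[13] PRAŽÁK, D., PRIYASAD, B. and ZELINA, M., *On finite-dimensional attractor to nonsmooth reaction-diffusion equations*, arXiv:2607.29164.

[14] SEGATTI, A. and ZELIK, S., *Finite-dimensional global and exponential attractors for the reaction-diffusion problem with an obstacle potential*, Nonlinearity 22 (2009); arXiv:0902.2645.

[15] TURAEV, D. and ZELIK, S., *Homoclinic bifurcations and dimension of attractors for damped nonlinear hyperbolic equations*, Nonlinearity 16 (2003), 2163–2198.

[16] ZELIK, S., *Attractors. Then and now*, arXiv:2208.12101.
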